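# A Sharp Identifiability Threshold for Dominant Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Goyal, Kannan and Pani (2016) proved that a *Dominant NMF* with $k$ basis vectors is approximately unique among all non-negative factorizations with $k$ columns, provided roughly that $4k(p_1+\delta)<p_0^2$. Here each basis vector has mass at least $p_0$ on its own dominant features and at most $p_1$ on those of any other one, and the competing factorization reproduces the basis vectors to $l_1$ error $\delta$. We show that the factor $k$ can be deleted from this condition and that the constant 4 cannot then be lowered. For $p_1>0$ and $p_1+\delta<p_0/2$, the exact threshold valid for all $k$ is
$$4(p_1+\delta)(1-p_0-p_1)=p_0^2 .$$
Up to the threshold, every competitor needs $k$ columns. If it has exactly $k$, they are matched one to one with the basis vectors, and each explains an explicit, best possible share of its partner's dominant features. Beyond the threshold, for suitable $k$, a competitor can miss a basis vector entirely. The $l_1$ error retains a term of order $kp_1/p_0$, which we show is unavoidable. Without noise, the critical dominance ratio for such a matching is $\Theta(\max\{p_0,k^{-1/2}\})$, where the earlier theorem required a ratio below $p_0/(4k)$. The main tool is a diagonal dominance criterion for non-negative rank.

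## 1. Introduction

Let $A=BC+N$ be a $d\times n$ data matrix, where $B$ ($d\times k$) and $C$ ($k\times n$) are non-negative and $N$ is noise. In applications such as Topic Modeling, the columns of $B$ are the objects of interest. A general purpose NMF solver returns some non-negative pair $B',C'$ that fits the data, and this pair need not obey the assumptions made on $B,C$. *Identifiability* asks whether it must resemble $B,C$ all the same.

The classical sufficient conditions for exact uniqueness (Donoho & Stodden, 2003; Laurberg et al., 2008; Huang et al., 2014) require zero entries in the factors. So does the recent criterion of Wang & Yuan (2026), which for matrices amounts to two-sided separability. Zhao & Li (2026) sketch a perturbation bound for approximately separable factors under a conditioning assumption. Other work singles out one factorization by a geometric objective (Javadi & Montanari, 2020; Chen et al., 2021), and so does not constrain an arbitrary competitor.

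The closest result is Theorem 2 of Bhattacharyya et al. (2016). It needs no zeros and tolerates *heavy noise*, which is small only when averaged over many records. Suppose each basis vector has some nearly pure records, has mass at least $p_0$ on its own dominant features, and has mass at most $p_1$ on those of any other basis vector.¹ Their main hypothesis is
$$(p_0-\delta')^2>4k(p_1+\delta'), \tag{1}$$
where $\delta'$ collects noise and impurity. They conclude that every competitor with $k$ columns agrees with $B$, up to permutation and scaling, to $l_1$ error
$$2\delta'+\frac{4k(p_1+\delta')}{p_0-\delta'} . \tag{2}$$
Thus both the overlap and the noise must vanish as $k$ grows. They ask for weaker conditions for robust uniqueness. We know of no later improvement of (1).

**Problem Definition:** Find the largest overlap and noise under which every competing factorization with $k$ columns must devote one column to each true basis vector.

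**Contributions:**

- **Identifiability without the factor $k$.** The condition $4(p_1+\delta)\le p_0^2$ suffices, where $\delta$ plays the role of $\delta'$. Under it, $k$ also disappears from the noise term of (2). Each row of $C$ is identified entrywise, up to scaling and outside a small set of records, with error independent of $k$ (Theorem 1, Corollary 1).

- **Matching examples.** For $p_1>0$ and $p_1+\delta<p_0/2$ we find the exact threshold valid for all $k$, and the exact worst-case *share* (defined in Section 2) up to it. The share jumps from a positive value to zero as the threshold is crossed (Theorem 3). A large share is weaker than small $l_1$ error. The latter also needs small total overlap, and the term $kp_1/p_0$ in (2) cannot be removed (Proposition 2).

- **A second threshold at $1/\sqrt k$.** Without noise, a dominance ratio $\rho\le 1/(\sqrt k+1)$ forces a matching whatever $p_0$ is (Theorem 4). Projective planes show that this is asymptotically optimal. The two thresholds together locate the critical ratio, up to a constant factor, for all $k$ and $p_0$ (Corollary 2).

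- **A criterion for non-negative rank.** Theorem 1 rests on a variant of diagonal dominance that forces full non-negative rank and can hold for singular matrices (Theorem 2).

Complete proofs are in the Supplement.

¹ The main text of that paper does not define $p_1$. This is our reading of it, and none of our proofs depends on the reading.

## 2. Dominant NMF and competing factorizations

Throughout, $k\ge2$. We write $B_l$ for column $l$ of $B$, $v(S)$ for $\sum_{i\in S}v_i$, and $\|M\|_1$ for the largest $l_1$ norm of a column of $M$. Columns of $B$ sum to 1 and columns of $C$ sum to at most 1. We use three assumptions of Bhattacharyya et al. (2016), with their numbering.

**D1. Dominant Features.** There are disjoint sets $S_1,\dots,S_k\subseteq[d]$ with $B_l(S_l)\ge p_0>0$, and $B_{il'}\le\rho B_{il}$ whenever $i\in S_l$ and $l'\ne l$.

**D3. Nearly Pure Records.** For each $l$, the inequality $C_{lj}\ge1-\varepsilon_4$ holds on a set $P_l$ of at least $\varepsilon_0n$ records. Here $0<\varepsilon_4\le\varepsilon_0$.

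**D4. Heavy Noise.** The average of any $\varepsilon_4n$ or more columns of $N$ has $l_1$ norm at most $\varepsilon_4^2$.

Their model also has a lower bound $\gamma$ on individual dominant features, and a dominant basis vector in every record (**D2**). Our positive results need neither.

**Leakage.** Put $p_1=\max_{l\ne l'}B_{l'}(S_l)$, and define the *leakage matrix* $E$ by
$$E_{ll}=0,\qquad E_{ll'}=\frac{B_{l'}(S_l)}{B_l(S_l)}\quad(l\ne l').$$
For $0\le\rho\le\lambda$, call $B$ *$(p_0,\rho,\lambda)$-dominant* if $B_l(S_l)\ge p_0$ for all $l$, every entry of $E$ is at most $\rho$, and every column sum of $E$ is at most $\lambda$. Under **D1**, the entries are at most $\rho$ and the column sums are at most $\min\{(k-1)\rho,\,(1-p_0)/p_0\}$.

**Covers.** A *$\delta$-cover of size $r$* is a pair of non-negative matrices $B'$ ($d\times r$) and $H$ ($r\times k$) with $\|B-B'H\|_1\le\delta$. It is *exact* if $\delta=0$. Every competing factorization gives a cover.

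**Lemma 1.** *Suppose $A=BC+N=B'C'+N'$, where $B',C'\ge0$, $C$ satisfies **D3**, and both $N$ and $N'$ satisfy **D4**. Let $H_l$ be the average of the columns of $C'$ in $P_l$. Then $(B',H)$ is a $\delta$-cover with $\delta=2\varepsilon_4+2\varepsilon_4^2$.*

**Remark 1.** Conversely, take any $\delta$-cover. Let $C$ consist of copies of the identity, and put $A=BC$ and $C'=HC$. All records are pure, so **D2** and **D3** hold, and every column of $A-B'C'$ has $l_1$ norm at most $\delta$. Our examples are therefore Dominant NMF instances, for some $\gamma>0$. All claims of sharpness in the noise refer to $\delta$, and not to $\varepsilon_4$.

**Shares.** The *share* of column $j$ of $B'$ in basis vector $l$ is
$$\operatorname{sh}(l,j)=\frac{H_{jl}\,B'_j(S_l)}{B_l(S_l)} .$$
For an exact cover in Topic Modeling, this is the fraction of the catchwords in a pure document on topic $l$ that the competitor attributes to its topic $j$. It is unchanged if a column of $B'$ and the corresponding row of $H$ are rescaled inversely.

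## 3. Identifiability without the factor $k$

We use the notation
$$\eta=\delta/p_0,\qquad \kappa=\rho+\eta,\qquad \Delta=\kappa(\lambda-\rho).$$
When $\Delta\le1/4$, we also put
$$a=\frac{1+\sqrt{1-4\Delta}}2,\qquad g=\frac\kappa a,\qquad s=1-\eta-g\lambda. \tag{3}$$

**Theorem 1.** *Let $B$ be $(p_0,\rho,\lambda)$-dominant, with $0<\kappa<1/2$ and $\Delta\le1/4$. Then $s>0$, and every $\delta$-cover has size at least $k$. In a $\delta$-cover of size $k$, the columns of $B'$ can be renumbered so that the following hold for every $l$.*

*(a)* $\operatorname{sh}(l,l)\ge s$.

*(b)* $\|B_l-H_{ll}B'_l\|_1\le\delta+(1+\delta)(\lambda+\eta)/s$.

*(c) Put $\omega_l=B'_l(S_l)/B_l(S_l)$. If $c,c'\ge0$ satisfy $\|c\|_1\le1$ and $\|Bc-B'c'\|_1\le\delta$, then $|\omega_lc'_l-c_l|\le g(1+\lambda)+\eta$.*

The next statement is the one to compare with (1) and (2).

**Corollary 1.** *In the setting of Lemma 1, assume **D1** and $4(p_1+\delta)\le p_0^2$. Then $B'$ has at least $k$ columns. If it has exactly $k$, they can be renumbered so that, for every $l$, we have $\operatorname{sh}(l,l)\ge1/2$,*
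$$\|B_l-H_{ll}B'_l\|_1\le\delta+\frac{2\big((k-1)p_1+\delta\big)}{p_0},$$
*and $|\omega_lC'_{lj}-C_{lj}|\le3(p_1+\delta)/p_0^2$ for all but at most $2\varepsilon_4n$ records $j$.*

### 3.1. A diagonal dominance criterion for non-negative rank

Fix any $g\in(0,1)$. Call $w\in\mathbb R_+^k$ *peaked at $l$* if $w_l>0$ and $w_{l'}\le gw_l$ for all $l'\ne l$. A vector is peaked at no more than one index. Call it *flat* if it is peaked at none.

**Theorem 2.** *Let $M$ be a non-negative $k\times k$ matrix with positive diagonal. In column $l$, let $\mu_l$ be the largest off-diagonal entry and $\nu_l$ the sum of the remaining off-diagonal entries. Suppose that*
$$M_{ll}\ \ge\ \frac{\mu_l}g+g\,\nu_l\qquad\text{for all }l. \tag{4}$$
*If $M=WH$ with $W,H\ge0$, then $W$ has at least $k$ columns. If it has exactly $k$, then exactly one of them is peaked at each index.*

At $g=1$, condition (4) would be ordinary diagonal dominance. Taking $g<1$ discounts all the off-diagonal entries of a column except one.

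**Intuition for the proof.** Score position $l$ of a vector by its $l$-th entry minus $g$ times the sum of its other entries. By (4), column $l$ of $M$ has a substantial score at position $l$, and the rank-one terms of $WH$ must supply it. A peaked term helps at one position only. A flat term can help at many positions, but its off-diagonal entries must fit under those of $M$. This keeps its total contribution below what a single position needs. With only $k$ terms, none can be flat.

The same count shows that overestimating $k$ by $t$ spoils at most $t$ basis vectors.

**Proposition 1.** *Let $B$ be $(p_0,\rho,\lambda)$-dominant, with $0<\kappa<1/4$ and $\eta+4\kappa\lambda\le1/2$. In every $\delta$-cover of size $k+t$, at least $k-t$ basis vectors can be matched to distinct columns with share greater than $1/4$.*

**Discussion:** Bounding a linear functional on each rank-one term is the idea behind the hyperplane separation bound, due to Fiorini and used by Rothvoss (2017). Here the functional is chosen after the peaked terms are known. This yields the structure of the factorization as well as its size.

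## 4. The threshold cannot be improved

Assumption **D1** alone permits $\lambda=(1-p_0)/p_0$. With this value and $p_1=\rho p_0$,
$$\Delta=\frac{(p_1+\delta)(1-p_0-p_1)}{p_0^2}.$$

**Theorem 3.** *Let $\lambda=(1-p_0)/p_0$, $0<\rho\le\lambda$, $\delta\ge0$, $\kappa<1/2$ and $\xi>0$. Each of the following occurs for some $k$ and some $B$ satisfying **D1** with $p_1\le\rho p_0$.*

*(a) If $\Delta\le1/4$: a $\delta$-cover of size $k$ in which some basis vector has no share above $s+\xi$.*

*(b) If $\Delta>1/4$: a $\delta$-cover of size $k-1$.*

*(c) If $\Delta>1/4$: a $\delta$-cover of size $k$ in which some basis vector has no share above $\xi$ and is at $l_1$ distance at least $1-\xi$ from every multiple of every column of $B'$. When $\delta=0$, this $B$ can be chosen to have rank $k$.*

Distance 1 is achieved by the zero vector, so in (c) the basis vector is missed almost completely. Taking $p_0$ small shows that the constant 4 in Corollary 1 cannot be lowered. For $\delta=0$, the worst-case share equals $\frac12-2\rho^2$ at the threshold and zero beyond it.

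**Intuition for the construction.** Arrange the basis vectors in a rooted tree. The column that serves a node also explains a little of its parent's dominant feature. If the children of a node have share $x$ in their own columns, the node needs only share $1-\Delta/x$ in its own. Start with $x=1$ at the leaves. For $\Delta\le1/4$ the iteration converges to $a$. For $\Delta>1/4$ it reaches zero or below, and the root needs no column at all.

**Discussion:** Let $\delta=0$ and $\lambda=D\rho$ for an integer $D\ge3$. The threshold then reads $2\rho\sqrt{D-1}=1$, and $2\sqrt{D-1}$ is the spectral radius of the infinite $D$-regular tree (Kesten, 1959). The iteration above is the familiar continued fraction for that tree. Ordinary rank can drop much earlier: if $E/\rho$ is the adjacency matrix of a bipartite $D$-regular graph, then $I+E$ is singular at $\rho=1/D$. So Theorem 1 applies even to some $B$ with linearly dependent columns.

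The $l_1$ bound in Theorem 1(b) is also tight.

**Proposition 2.** *Let $k\ge2$, $p_0\le1/2$, $\lambda=(k-1)\rho$ and $\lambda+\eta\le1/2$. There is a $B$ satisfying **D1** with $p_1=\rho p_0$, and a $\delta$-cover of size $k$, such that some basis vector is at distance at least $\lambda+\eta-\delta$ from every multiple of every column of $B'$.*

As $p_0,\lambda,\eta\to0$, both bounds are $(1+o(1))\big((k-1)p_1+\delta\big)/p_0$.

## 5. Identifiability for a given $k$

The trees of Theorem 3 are large. When $k$ is small compared with $p_0^{-2}$, more leakage can be tolerated.

**Theorem 4.** *Assume **D1** and $\kappa\le1/(\sqrt k+1)$. Every $\delta$-cover has size at least $k$. In a $\delta$-cover of size $k$, the columns can be renumbered so that*
$$\operatorname{sh}(l,l)\ge(1-\eta)\big(1-(k-1)\kappa^2\big)\qquad\text{for all }l.$$
*For $\delta=0$ and every $k$ and $\rho>0$ in this range, the bound is attained within an additive $2\rho$ for some $p_0$.*

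For illustration, Bansal et al. (2014) examined real corpora with $k=50$ and $\rho=0.07$. At these values and without noise, Theorem 4 gives shares above $0.75$. Condition (1) would need a ratio below $1/200$.

The next result shows when all basis vectors can be lost at once.

**Proposition 3.** *(a) If $B$ is $(p_0,\rho,\lambda)$-dominant, every exact cover of size $k$ satisfies*
$$\frac1k\sum_l\max_j\operatorname{sh}(l,j)\ge1-\rho\lambda .$$

*(b) Let $q$ be a prime power, $k=q^2+q+1$ and $p_0=\rho=1/(q+1)$. There is a $B$ of rank $k$ satisfying **D1**, with an exact cover of size $k$ in which every share is at most $1/(q+1)$. Every basis vector is at distance at least $1-2/(q+1)$ from every multiple of every column of $B'$. Equality holds in (a), with $\lambda=q$.*

In (b), $\rho<1/\sqrt k$, so the range of Theorem 4 is asymptotically optimal. For small $p_0$ and no noise, the first basis vector can be lost at $p_1\approx p_0^2/4$. All of them can be lost at $p_1\approx p_0^2$, and no earlier.

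**Corollary 2.** *Let $\delta=0$, $0<\rho<1$ and $\rho_*=\max\{p_0,k^{-1/2}\}$. If $\rho\le\rho_*/4$, then under **D1** every exact cover of size $k$ can be renumbered so that all $\operatorname{sh}(l,l)\ge1/2$. If $\rho\ge3\rho_*$, some $B$ with $k$ columns satisfying **D1** has an exact cover of size $k$ in which a basis vector has no share above $\rho$.*

**Discussion:** These proofs start from the cut-and-paste property of rank-one matrices, which is standard in lower bounds on non-negative rank (see Braun & Pokutta, 2013). Theorem 4 combines it with the linear dependence argument used to bound families of pairwise obtuse vectors (Rankin, 1955). Proposition 3(a) is a second moment computation of the kind used for perturbed identity matrices by Alon (2009).

## 6. Conclusion

Matching the columns of an arbitrary competitor to the basis vectors of a Dominant NMF does not require overlap or noise to shrink with $k$. In the range $\rho>0$, $\kappa<1/2$, we found the exact threshold valid for all $k$ and the exact worst-case share. For given $k$ and $p_0$ together, the noiseless threshold is determined here only up to a constant factor. It also remains open how many columns a competitor can save beyond the threshold.

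# Supplement

## A. Proof of Theorem 2

Write $x_+=\max\{x,0\}$, and define the linear functionals
$$\varphi_l(w)=w_l-g\sum_{l'\ne l}w_{l'} .$$
If $w\ge0$ is peaked at an index other than $l$, then $\varphi_l(w)\le0$.

**Lemma 2.** *Let $w,h\in\mathbb R_+^k$ satisfy $w_lh_{l'}\le1$ for all $l\ne l'$. If $w$ is flat, then*
$$\sum_lh_l\,\varphi_l(w)_+<\frac1g-g .$$

*Proof.* The case $w=0$ is clear. Otherwise, reorder the indices and rescale $w$ and $h$ inversely so that $1=w_1\ge w_2\ge\cdots$. Put $t=w_2$. Flatness gives $g<t\le1$. The hypothesis gives $h_1\le1/t$, and $h_l\le1$ for $l\ge2$.

The numbers $\varphi_l(w)=(1+g)w_l-g\|w\|_1$ are non-increasing in $l$. Let $m\ge2$ be least such that $\varphi_l(w)\le0$ for all $l>m$. Replace $w_l$ by zero for every $l>m$. This does not decrease any of $\varphi_1,\dots,\varphi_m$, and afterwards all of these are positive. For $m\ge3$ this follows from the minimality of $m$. For $m=2$ they equal $1-gt$ and $t-g$.

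Put $z=w_3+\dots+w_m$, so that $m-2\ge z/t$. The sum in the lemma is at most
$$
\begin{aligned}
&\frac{1-gt-gz}t+(1+g)(t+z)-g(m-1)(1+t+z)\\
&\qquad=\frac1t+t-2g+z-\frac{gz}t-g(m-2)(1+t+z)\\
&\qquad\le\frac1t+t-2g+\frac{z(c-gz)}t,
\end{aligned}
$$
where $c=t-2g-gt$. We have $z(c-gz)\le c_+^2/(4g)$. Also, $c_+$ is at most each of the positive numbers $t-g$ and $1-gt$. Hence
$$\frac{z(c-gz)}t<\frac{(t-g)(1-gt)}{gt}=\frac1g+g-\frac1t-t .$$
Substituting this proves the lemma. □

*Proof of Theorem 2.* Condition (4) says that $\varphi_l(M_l)\ge(1/g-g)\mu_l$. Thus $\varphi_l(M_l)>0$ if $\mu_l>0$, and $\varphi_l(M_l)=M_{ll}>0$ if $\mu_l=0$. Rescale the columns of $M$ and $H$, leaving $W$ unchanged, so that $\varphi_l(M_l)=1/g-g$ for all $l$. Every off-diagonal entry of $M$ is now at most 1. Hence $W_{lj}H_{jl'}\le1$ for all $j$ and all $l\ne l'$.

Let $U$ be the set of indices at which no column of $W$ is peaked, and let $f$ be the number of flat columns. Then
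$$|U|\Big(\frac1g-g\Big)=\sum_{l\in U}\sum_jH_{jl}\,\varphi_l(W_j)\le\sum_{j\text{ flat}}\sum_lH_{jl}\,\varphi_l(W_j)_+ .$$
If $U\ne\emptyset$, Lemma 2 gives $f>|U|$, so $W$ has at least $(k-|U|)+f>k$ columns. Therefore, if $W$ has at most $k$ columns, then $U=\emptyset$. In that case it has exactly $k$ columns, one peaked at each index. □

## B. Proofs of the remaining results of Sections 2 and 3

*Proof of Lemma 1.* Let $c$ be the average of the columns of $C$ in $P_l$. Then $\|c-e_l\|_1\le2\varepsilon_4$, so $\|B_l-Bc\|_1\le2\varepsilon_4$. Applying **D4** to $N$ and $N'$ gives $\|Bc-B'H_l\|_1\le2\varepsilon_4^2$. □

**Reduction to a $k\times k$ matrix.** Define $Q:\mathbb R^d\to\mathbb R^k$ by $(Qv)_l=v(S_l)/B_l(S_l)$. Then $QB=I+E$. Since the sets $S_l$ are disjoint, $\|Qv\|_1\le\|v\|_1/p_0$. Given a $\delta$-cover, put $W=QB'$. Then
$$M:=WH=I+E+F,\qquad\|F\|_1\le\eta,\qquad\operatorname{sh}(l,j)=W_{lj}H_{jl}. \tag{5}$$
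For any $g\in(0,1)$ it follows that
$$\varphi_l(M_l)\ge1-\eta-g\lambda. \tag{6}$$

*Proof of Theorem 1.* We have $1/2\le a\le1$ and $a(1-a)=\Delta$. Hence $\kappa\le g<1$ and $g(\lambda-\rho)=1-a$. It follows that $s=a-g\rho-\eta\ge a-\kappa>0$.

We verify (4). Adding $F$ to $I+E$ lowers $\varphi_l(M_l)-(1/g-g)\mu_l$ by at most
$$|F_{ll}|+\frac1g\sum_{l'\ne l}|F_{l'l}|\le\frac\eta g .$$
Therefore
$$\varphi_l(M_l)-\Big(\frac1g-g\Big)\mu_l\ \ge\ 1-g\lambda-\Big(\frac1g-g\Big)\rho-\frac\eta g\ =\ 1-g(\lambda-\rho)-\frac\kappa g\ =\ 0 .$$
Also $M_{ll}\ge1-\eta>0$. By Theorem 2, the size is at least $k$. If it equals $k$, renumber so that $W_l$ is peaked at $l$.

(a) Since $\varphi_l(W_j)\le0$ for $j\ne l$, inequality (6) gives
$$s\le\varphi_l(M_l)\le H_{ll}\,\varphi_l(W_l)\le W_{ll}H_{ll}.$$

(b) The columns of $B'$ are non-zero. Rescale them to sum to 1, and rescale the rows of $H$ inversely. Every column of $H$ then sums to at most $1+\delta$, so (a) gives $W_{jj}\ge s/(1+\delta)$. Moreover,
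$$\sum_{j\ne l}W_{jj}H_{jl}\le\sum_{j\ne l}M_{jl}\le\lambda+\eta .$$
The claim now follows from $\|B_l-H_{ll}B'_l\|_1\le\delta+\sum_{j\ne l}H_{jl}$.

(c) Note that $\omega_l=W_{ll}$. Put $y=Wc'$. Then $y=(I+E)c+u$ with $\|u\|_1\le\eta$. For the upper bound,
$$\omega_lc'_l\le y_l\le c_l+\kappa\le c_l+g .$$
For $j\ne l$, peakedness gives $W_{lj}c'_j\le gW_{jj}c'_j\le gy_j$. Since $\|(I+E)c\|_1\le1+\lambda$, we obtain the lower bound
$$\omega_lc'_l\ge y_l-g\sum_{j\ne l}y_j\ge c_l-g(1+\lambda)-\eta .\qquad\square$$

*Proof of Corollary 1.* Apply Theorem 1 with $\rho=p_1/p_0$ and $\lambda=\min\{(k-1)p_1,\,1-p_0\}/p_0$. Here $\rho\le\lambda$, because $p_1\le1-p_0$ and $k\ge2$. The hypothesis gives $0<\kappa\le p_0/4$, so $\Delta\le\kappa\lambda\le1/4$ and $g\le2\kappa$. Thus
$$s\ge1-\frac{p_0}4-\frac{1-p_0}2=\frac12+\frac{p_0}4\ge\frac{1+\delta}2 .$$
Parts (a) and (b) give the share and the $l_1$ bound.

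The bound in (c) is at most $2\kappa/p_0+\kappa\le3\kappa/p_0$. Suppose that $\omega_lC'_{lj}-C_{lj}>3\kappa/p_0$ on at least $\varepsilon_4n$ records. By **D4**, the averages $c,c'$ of $C,C'$ over these records satisfy $\|Bc-B'c'\|_1\le\delta$. This contradicts (c). Deviations of the opposite sign are treated in the same way. □

*Proof of Proposition 1.* Use $g=4\kappa$ in the definitions of $\varphi_l$ and of peakedness. By (6), $\varphi_l(M_l)\ge1/2$. Let $o_l$ be the number of columns of $W$ peaked at $l$, and put $f_l=\sum_{j\text{ flat}}H_{jl}\,\varphi_l(W_j)_+$. Then
$$\frac12\le f_l+\sum_{j\text{ peaked at }l}\operatorname{sh}(l,j). \tag{7}$$
The off-diagonal entries of $M$ are at most $\kappa$. Apply Lemma 2 with the rows of $H$ divided by $\kappa$. It shows that each flat column contributes less than $\kappa/g=1/4$ to $\sum_lf_l$. Therefore
$$\sum_l(o_l+4f_l)\le k+t .$$
By (7), every summand is at least 1, and it is at least 2 unless $o_l=1$ and $f_l<1/4$. So at least $k-t$ indices have $o_l=1$ and $f_l<1/4$. For each of them, (7) shows that the column peaked at $l$ has share greater than $1/4$. □

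## C. Proofs for Section 4

*Proof of Theorem 3.* Define $a_0=1$ and $a_{i+1}=1-\Delta/a_i$, for as long as $a_i>0$.

**The tree.** Choose $L$ with $a_0,\dots,a_L>0$, and an integer $b\ge\lambda/\rho$. Take a complete $b$-ary tree whose leaves have height 0 and whose root has height $L+1$. Give each non-root node $v$ a number $t_v$. For children of the root, $t_v=t$, where $t\le\lambda/b$ is chosen below. For all other nodes, $t_v=(\lambda-\rho)/b$.

Define a matrix $E^0$ on the nodes as follows. If $u$ is the parent of $v$, put $E^0_{uv}=\rho$ and $E^0_{vu}=t_v$. All other entries are zero. The entries of $E^0$ are at most $\rho$ and its column sums are at most $\lambda$.

**The basis vectors.** The features are the nodes together with $G\ge1/(\rho p_0)$ *padding features*. There is one basis vector for each feature, and that feature is its only dominant feature.

- For a padding feature, the basis vector is the corresponding unit vector.
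- For a node $v$, the basis vector equals column $v$ of $p_0(I+E^0)$ on the nodes. This has mass at most $p_0(1+\lambda)=1$. The remaining mass is spread equally over the padding features.

Then **D1** holds and $p_1\le\rho p_0$.

**The cover.** For a node $v$ of height $i$ with parent $u$, take the non-negative rank-one matrix supported on rows and columns $(v,u)$ with entries
$$\begin{pmatrix}a_i&t_v\\ \kappa&\kappa t_v/a_i\end{pmatrix}.$$
Let $M^0$ be the sum of these matrices. Its diagonal entry at a leaf is 1. At a non-root node of height $i\ge1$ it is $a_i+\Delta/a_{i-1}=1$. So each non-root column of $M^0$ differs from that of $I+E^0$ only in the parent's row, and there by $\kappa-\rho=\eta$. The root columns agree off the diagonal, and the root's diagonal entry in $M^0$ is $b\kappa t/a_L$.

In $B$, replace the block $p_0(I+E^0)$ by $p_0M^0$. The result is a sum of $k-1$ non-negative rank-one matrices: one for each non-root node, and one for the row of each padding feature. Every column except the root's is within $p_0\eta=\delta$ of the corresponding column of $B$. It remains to treat the root.

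(a) The map $x\mapsto1-\Delta/x$ is non-decreasing on $x>0$, its largest fixed point is $a$, and $a_1\le a_0$. So $a_i$ converges to $a$ from above. Take $t=\lambda/b$. Add a $k$-th term, supported on the root's diagonal entry, with value
$$p_0\big(1-\eta-\kappa\lambda/a_L\big)\ge p_0s>0 .$$
The root's column now has error $\delta$. The share of the new term in the root tends to $s$ as $L\to\infty$. The other non-zero shares in the root equal $\kappa\lambda/(ba_L)$, which is at most $s$ for large $b$.

(b) Since $\Delta>1/4$, we have $1-\Delta/x<x$ for all $x>0$. If all the $a_i$ were positive, they would all exceed $\Delta$, and they would decrease to a positive fixed point. There is none. So we may choose $L$ with $a_L>0\ge a_{L+1}$, which means $a_L\le\Delta$. Take $t=a_L/(b\kappa)\le(\lambda-\rho)/b$. The root's diagonal entry in $M^0$ is then 1, and the $k-1$ terms form a $\delta$-cover.

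(c) Fix an integer $R>\max\{1,1/\xi\}$, and take the direct sum of $R-1$ copies of the example in (b). Add $R$ new features and one new basis vector, which is uniform on them and has all of them as dominant features. Cover it by the $R$ unit vectors. The copies save $R-1$ columns and the new block uses $R-1$ extra columns, so the cover has size $k$. The new basis vector has shares at most $1/R$. It has mass at least $1-1/R$ outside the support of each column of $B'$, which gives the distance bound.

Now let $\delta=0$. The condition $\Delta>1/4$ is open, so we can run the construction with some $\rho^-<\rho$ and $p_0^+>p_0$ satisfying $\rho^-p_0^+<\rho p_0$. The columns of $B'$ are linearly independent. Indeed, the column of a node $v$ is non-zero at $v$ and is otherwise supported on the parent of $v$, and the remaining columns are distinct unit vectors outside the trees.

Normalize these columns to sum to 1, so that the columns of $H$ also sum to 1. Replace $H$ by $(1-\zeta)H+\zeta I$, and redefine $B=B'H$. For all sufficiently small $\zeta>0$, the new $H$ is invertible, so $B$ has rank $k$. Assumption **D1** and the bounds on $p_1$, the shares and the distances held with strict inequality, so they persist. □

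*Proof of Proposition 2.* Use $k+1$ features, with $S_l=\{l\}$. For $l<k$, put $B_l=B'_l=p_0e_l+(1-p_0)e_{k+1}$ and $H_l=e_l$. Put $B'_k=e_k$ and
$$B_k=c\,e_k+\rho p_0\sum_{l<k}e_l+(\lambda+\eta)(1-p_0)\,e_{k+1},\qquad c=1-(\lambda+\eta-\delta)\ge\tfrac12 .$$
This column sums to 1, and **D1** holds. Take $H_{kk}=c$, and $H_{lk}=(\lambda+\eta)/(k-1)$ for $l<k$. Then $\|B_k-B'H_k\|_1=p_0\eta=\delta$. The vector $B_k$ has mass $1-c$ outside the support of $B'_k$. It has mass at least $c\ge1-c$ outside the support of each other column of $B'$. □

## D. Proofs for Section 5

In the notation of (5), define probability vectors $x_1,\dots,x_k$ on the columns of $B'$ by $x_l(j)=W_{lj}H_{jl}/M_{ll}$. For $l\ne l'$,
$$\langle x_l,x_{l'}\rangle=\frac{\sum_j(W_{lj}H_{jl'})(W_{l'j}H_{jl})}{M_{ll}M_{l'l'}}\le\frac{M_{ll'}M_{l'l}}{M_{ll}M_{l'l'}}. \tag{8}$$

**Lemma 3.** *Take $m\ge2$ probability vectors and a set $J$ of at most $m-1$ coordinates. There are convex combinations $u,v$ of two disjoint non-empty subfamilies such that*
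$$\sum_{j\in J}u(j)v(j)\ge\frac{u(J)\,v(J)}{m-1}.$$

*Proof.* If one of the vectors vanishes on $J$, let $u$ be that vector and $v$ any other. Otherwise, the restrictions to $J$ are non-zero, non-negative and linearly dependent, so a dependence has coefficients of both signs. Normalize its positive and negative parts to obtain $u$ and $v$. Their restrictions to $J$ are proportional, and Cauchy–Schwarz gives the inequality. □

*Proof of Theorem 4.* For $l'\ne l$, (5) and $\kappa<1$ give
$$\frac{M_{l'l}}{M_{ll}}\le\frac{\kappa-|F_{ll}|}{1-|F_{ll}|}\le\kappa .$$
By (8), $\langle u,v\rangle\le\kappa^2$ whenever $u,v$ are convex combinations of disjoint subfamilies of the $x_l$. Put $\theta=1-(k-1)\kappa^2$. The hypothesis on $\kappa$ gives $\theta>0$, $\theta\ge2\kappa$ and $\kappa^2<1/k$.

*Step 1: the size is at least $k$.* Otherwise, Lemma 3 applied to all coordinates gives $\kappa^2\ge1/(k-1)$, which is false. Assume from now on that the size is $k$.

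*Step 2: for every $j$ there is an $l$ with $x_l(j)\ge\theta$.* Apply Lemma 3 with $J=[k]\setminus\{j\}$. Put $y=u(j)$ and $z=v(j)$, and assume by symmetry that $z\le y$. Then
$$yz+\frac{(1-y)(1-z)}{k-1}\le\kappa^2 .$$
The left side is affine in $z$, so the inequality also holds at one of the endpoints $z=0$ and $z=y$. At $z=y$, the left side is at least $1/k>\kappa^2$. So it holds at $z=0$, which says that $y\ge\theta$. Hence some $x_l$ has $x_l(j)\ge\theta$. Assign $j$ to such an $l$.

*Step 3: the assignment is injective.* Suppose that $j_1\ne j_2$ are both assigned to $l$. Every other vector $x_{l'}$ then has mass at most $\kappa^2/\theta\le\kappa/2$ on $\{j_1,j_2\}$. For $k=2$ this is impossible. For $k\ge3$, apply Lemma 3 to the other $k-1$ vectors and the other $k-2$ coordinates. It gives
$$(1-\kappa/2)^2\le(k-2)\kappa^2\le1-\theta .$$
Thus $\theta\le\kappa$, which contradicts $\theta>0$ and $\theta\ge2\kappa$.

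So the assignment is a bijection. After renumbering, $\operatorname{sh}(l,l)=M_{ll}\,x_l(l)\ge(1-\eta)\theta$.

*Tightness.* Let $\delta=0$, $G=\lceil1/\rho\rceil$ and $b=k-1-G$. Note that $G\rho^2\le2\rho$. If $b\le0$, then $\theta+2\rho\ge1$, and $B=B'=H=I$ is an example. Otherwise, use the construction for Theorem 3(a) with $L=0$, $t=\rho$ and $p_0=1/(1+b\rho)$. This is a star with $b$ leaves, for which no condition on $\Delta$ is needed, and $G\ge1/\rho$ padding features suffice for **D1**. The root's own term has share $1-b\rho^2=\theta+G\rho^2\le\theta+2\rho$. Its other shares are at most $\rho^2$. □

*Proof of Proposition 3.* (a) Here $M=I+E$ and $x_l(j)=\operatorname{sh}(l,j)$. By (8), $\sum_{l'\ne l}\langle x_l,x_{l'}\rangle\le\rho\lambda$ for each $l$. The $k$ coordinates of $\sum_lx_l$ sum to $k$. Therefore
$$k\le\Big\|\sum_lx_l\Big\|_2^2\le\sum_l\max_jx_l(j)+k\rho\lambda .$$

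(b) Let $\Gamma$ be the point–line incidence matrix of a projective plane of order $q$. Put
$$B'=\frac{\Gamma}{q+1},\qquad H=\frac{\Gamma^T}{q+1},\qquad B=B'H=\frac{qI+\mathbf 1\mathbf 1^T}{(q+1)^2}.$$
The matrix $B$ has rank $k$. With $S_l=\{l\}$, it satisfies **D1** for $p_0=\rho=1/(q+1)$, and the columns of $E$ sum to $q$. The share $\operatorname{sh}(l,j)$ equals $1/(q+1)=1-\rho q$ if point $l$ lies on line $j$, and is zero otherwise. Each $B_l$ has mass at most $(2q+1)/(q+1)^2<2/(q+1)$ on any line, which gives the distance bound. □

*Proof of Corollary 2.* If $\rho\le p_0/4$, apply Theorem 1 with $\lambda=1/p_0$. Then $\Delta\le1/4$ and $s\ge1-2\rho\lambda\ge1/2$. If $\rho\le1/(4\sqrt k)$, apply Theorem 4.

If $\rho\ge3\rho_*$, let $q$ be the power of two in $[1/\rho,2/\rho)$. Then $1/\rho\le q+1\le3/\rho\le\min\{1/p_0,\sqrt k\}$. The example of Proposition 3(b) therefore satisfies **D1** with parameters $p_0,\rho$ and has at most $k$ columns. Its direct sum with an identity matrix of suitable size has exactly $k$. □
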